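# The price of truncation for gradient methods on mixtures of two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-Truncated EM estimates the mean $\mu$ of a truncated, balanced, symmetric mixture of two Gaussians with known covariance. It runs gradient descent on the population negative log-likelihood. Its guarantee is polynomial in $1/\alpha$, where $\alpha$ is the probability that a sample survives, and we ask how much of this cost is necessary.

In one dimension, fix $B\ge1$, let $|\mu|\le B$ and start at $B$. With the best constant step size that is stable on all instances, reaching error $\epsilon$ takes $\Theta(\alpha^{-4}\log(1/\alpha)\,\epsilon^{-2})$ iterations in the worst case.

For general gradient methods the dependence on $\alpha$ is logarithmic. Let
$$Q_\epsilon=\log\frac1\alpha+\frac{\log(1/\epsilon)}{\log\left(2+\frac{\log(1/\epsilon)}{\log(1/\alpha)}\right)}.$$
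In dimension $d\ge2$, consider any randomized algorithm that sees the data and the truncation function only through exact values and gradients of the likelihood. It needs $\Omega(\min\{d,Q_\epsilon\})$ queries to shrink the error of an initial guess by a small factor $\epsilon$, however good that guess is. Conversely, if $\|\mu\|\ge\alpha$ and the guess is within $\mathrm{poly}(\alpha)$ of $\mu$, then $O(Q_\epsilon)$ gradients suffice in every dimension. The implicit equation of truncated EM can be solved without a warm start using $O(\log^3(1/\alpha)+Q_\epsilon)$ gradients, provided its solution has survival probability at least $\alpha$.

## 1 Introduction

The number of steps taken by an iterative likelihood method can change drastically when part of the data is never recorded. Under truncation, a sample $x$ is kept with probability $S(x)$, and the basic measure of difficulty is the overall survival probability $\alpha$. For a single truncated Gaussian the negative log-likelihood is convex, and Daskalakis, Gouleakis, Tzamos and Zampetakis [3] used this to estimate the parameters efficiently.

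Convexity is lost for the mixture $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$. Without truncation, population EM still converges from almost every starting point [4, 17]. Nagarajan and Panageas [14] extended this to arbitrary truncation when $d=1$. For $d>1$ they proved local convergence at rate $1-\Omega(\alpha^6)$. Each of their iterations requires solving a nonlinear system.

Closest to our work, Nagarajan, Panageas, Vaidya and Yu [15] replaced this system by one gradient step. For $d=1$ and $|\mu|\le B$, they state a bound of $\tilde O(\alpha^{-2(B+1)}\epsilon^{-2})$ iterations, multiplied by the initial likelihood gap. Their argument applies the perturbed gradient descent of [9], so it controls the size of the gradient. As Section 3 shows, a small gradient need not mean a small distance to $\mu$. For $d=2$ they study the effect of $\alpha$ on the iteration count experimentally, and a later version [13] proves local convergence for $d>1$. We know of no earlier lower bound on the number of gradient evaluations for this problem, and of no dimension-free guarantee that is polylogarithmic in $1/\alpha$.

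**Technical challenges.** The likelihood is analytic, so one exact gradient could in principle reveal a great deal about the instance. A lower bound must control this leakage. We do so by a reduction from linear systems. Randomized lower bounds for linear systems are known in terms of the condition number [1, 7, 16]; see also [2] for matrices with prescribed eigenvalues. In our reduction, however, the survival probability is governed by a determinant, so every ill-conditioned direction has to be paid for.

For the upper bound, the Hessian at $\mu$ can have condition number of order $\alpha^{-2}$. An analysis based only on smoothness and strong convexity therefore cannot avoid a power of $1/\alpha$.

**Our results and techniques.** All results concern the population likelihood, with $\alpha$ and $\epsilon$ below small absolute constants. The first gives the exact worst-case behavior of the rule of [15] in one dimension.

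**Theorem 1.1 (Informal Statement).** *Let $d=1$ and fix $B\ge1$. Among constant step sizes that are stable on all instances with $|\mu|\le B$ and survival probability at least $\alpha$, the best one takes $\Theta(\alpha^{-4}\log(1/\alpha)\epsilon^{-2})$ iterations in the worst case to get from $B$ to within $\epsilon$ of $|\mu|$.*

So the exponent of $1/\alpha$ need not grow with $B$, and it cannot be lowered below $4$. Our main result determines how much any other gradient method can gain near the true mean.

**Theorem 1.2 (Informal Statement).** *Let $d\ge2$. An algorithm that accesses the instance only through likelihood values and gradients needs $\Omega(\min\{d,Q_\epsilon\})$ queries to reduce an initial error $r\le1$ to $\epsilon r$. If $\|\mu\|\ge\alpha$ and $r\le\alpha^{C_0}$ for an absolute constant $C_0$, then $O(Q_\epsilon)$ queries suffice.*

Under these conditions, and for $d\ge Q_\epsilon$, the complexity is $\Theta(Q_\epsilon)$ jointly in $\alpha$ and $\epsilon$. The reason is that truncation can make one direction very flat, or about $\log(1/\alpha)$ directions moderately flat, but it cannot do more. We show that, after rescaling and removing two eigenvalues, the Hessian of the mixture is within log-determinant divergence $O(\log(1/\alpha))$ of the identity.

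Krylov methods converge superlinearly on such matrices, as Kaporin showed [10], and we use this inside an inexact Newton method [6]. For the lower bound we build truncation functions from a Wishart matrix. We then use the fact, exploited by Braverman, Hazan, Simchowitz and Woodworth [1], that the unexplored part of such a matrix is again Wishart.

The same structure applies to the nonlinear system that motivated the gradient rule.

**Theorem 1.3 (Informal Statement).** *If the solution of the truncated EM equation has survival probability at least $\alpha$, it can be computed to error $\epsilon$ with $O(\log^3(1/\alpha)+Q_\epsilon)$ gradient evaluations, in every dimension and without a warm start.*

## 2 Background

### 2.1 Truncated Mixture Model

The covariance is known, so we take it to be $I$. Let $\varphi$ be the standard normal density on $\mathbb R^d$. A truncation function is a measurable $S:\mathbb R^d\to[0,1]$, and a truncation set is the case of an indicator. The mixture with means $\pm\lambda$ survives with probability
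$$Z(\lambda)=\int S(x)\,\frac{\varphi(x-\lambda)+\varphi(x+\lambda)}2\,dx .$$

**Assumption 2.1.** $Z(\mu)\ge\alpha$.

Throughout, $\alpha$ and $\epsilon$ are below sufficiently small absolute constants. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_B,C_B$ may also depend on $B$. We write
$$L=\log\frac1\alpha,\qquad Q(u)=L+\frac{u}{\log(2+u/L)},\qquad Q_\epsilon=Q\big(\log\tfrac1\epsilon\big).$$

The likelihood depends on $\lambda$ only through integrals of even functions against $S$, so we may replace $S$ by its even part. Then $q_\lambda(x)=S(x)\varphi(x-\lambda)/Z(\lambda)$ is a density. Its expectation $\mathbb E_\lambda$ agrees with that of the truncated mixture on even functions. Dropping a term that does not depend on $\lambda$, the population negative log-likelihood is $f=A-G$, where
$$A(\lambda)=\tfrac12\|\lambda\|^2+\log Z(\lambda)=\log\int e^{\lambda\cdot x}S\varphi\,dx,\qquad G(\lambda)=\mathbb E_\mu\log\cosh(\lambda\cdot x).$$
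Differentiation gives
$$\nabla A(\lambda)=\mathbb E_\lambda x=\mathbb E_\lambda[x\tanh(\lambda\cdot x)],\qquad \nabla G(\lambda)=\mathbb E_\mu[x\tanh(\lambda\cdot x)],$$
$$\nabla^2A(\lambda)=\mathrm{Cov}_\lambda(x),\qquad \nabla^2f(\mu)=\mathrm{Cov}_\mu\big(x\tanh(\mu\cdot x)\big).\tag{2.1}$$

### 2.2 Update rules and queries

The rules of [14] and [15] are, respectively,
$$\nabla A(\lambda_{t+1})=\nabla G(\lambda_t),\tag{Truncated EM}$$
$$\lambda_{t+1}=\lambda_t-\eta\nabla f(\lambda_t).\tag{Gradient-Truncated EM}$$

**Definition 2.2.** A step size $\eta>0$ is *stable* on an instance if $\eta\|\nabla^2f(\mu)\|\le2$. For any larger step size, $\mu$ is a linearly unstable fixed point.

**Definition 2.3.** A *query* at $\lambda\in\mathbb R^d$ returns the exact values of $A(\lambda)$, $G(\lambda)$, $\nabla A(\lambda)$ and $\nabla G(\lambda)$. A *query algorithm* chooses its queries adaptively and may use randomness and unlimited computation. It has no other access to $S$ or to the data.

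Our lower bound allows all four answers. Our algorithms use only $\nabla f$ or only $\nabla A$.

### 2.3 Two facts about truncated Gaussians

The first fact plays the role of the mass comparison lemmas in [3, 15].

**Lemma 2.4.** *Let $0\le U\le1$, $p>1$ and $u(\lambda)=\int U(x)\varphi(x-\lambda)dx$. Then*
$$u(\lambda)\ge u(\lambda')^p\exp\Big(-\frac{p\,\|\lambda-\lambda'\|^2}{2(p-1)}\Big).$$

*Proof.* Apply Hölder's inequality under $\mathcal N(\lambda,I)$ to $U$ and the ratio $\varphi(x-\lambda')/\varphi(x-\lambda)$. The $L^{p/(p-1)}$ norm of the ratio is $\exp(\|\lambda-\lambda'\|^2/(2(p-1)))$, and $U^p\le U$. □

Let $\Psi(t)=t-1-\log t$. This function is convex and nonnegative.

**Lemma 2.5.** *Let $q\le e^{\ell}\varphi(\cdot-\lambda)$ be a density, with $\ell\ge1$. Let $m$ be its mean and $\sigma_1,\dots,\sigma_d$ the eigenvalues of its covariance.*

*(a) We have $\|m-\lambda\|^2+\sum_i\Psi(\sigma_i)\le2\ell$. In particular $e^{-2\ell-1}\le\sigma_i\le4\ell+2$.*

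*(b) For every unit vector $v$, $\Pr_q(|v\cdot(x-\lambda)|>t)\le2e^{\ell-t^2/2}$. Hence $\mathbb E_q|v\cdot(x-\lambda)|^p\le C\ell^{p/2}$ for $1\le p\le6$.*

*Proof.* The relative entropy of $q$ with respect to $\mathcal N(\lambda,I)$ is at most $\ell$. A Gaussian maximizes entropy for a given covariance, so this relative entropy is at least $\frac12\|m-\lambda\|^2+\frac12\sum_i\Psi(\sigma_i)$. The bounds on $\sigma_i$ follow from $\Psi(t)\ge\max\{-1-\log t,\ t/2-1\}$. Part (b) follows from the Gaussian tail bound. □

## 3 Gradient-Truncated EM in One Dimension

Let $d=1$ and $B\ge1$, and assume without loss of generality that $0\le\mu\le B$. Put $\psi_\lambda(x)=x\tanh(\lambda x)$. For even $\psi$ we have $\frac{d}{ds}\mathbb E_s\psi=\mathrm{Cov}_s(\psi,\psi_s)$, so
$$f'(\lambda)=\int_\mu^\lambda\mathrm{Cov}_s(\psi_\lambda,\psi_s)\,ds.\tag{3.1}$$
This covariance and its positivity are central in [14]. We need a bound that holds for all $s\in[0,B]$, even though $Z(s)$ may be much smaller than $\alpha$.

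**Lemma 3.1.** *For $\lambda,s\in[0,B]$ we have $c_B\,\alpha^4\lambda s\le\mathrm{Cov}_s(\psi_\lambda,\psi_s)\le C_BL$.*

*Proof.* For $x\ge0$, concavity of $\tanh$ gives $(\lambda/B)\tanh x\le\tanh(\lambda x)\le\psi_\lambda'(x)\le2$. Let $Y=\log\cosh x$. Writing the covariance in terms of two independent copies of $|x|$, we obtain
$$\frac{\lambda s}{B^2}\mathrm{Var}_s(Y)\le\mathrm{Cov}_s(\psi_\lambda,\psi_s)\le4\,\mathrm{Var}_s(x).$$
Lemma 2.4 gives $Z(s)\ge\alpha^2e^{-B^2}$, so the upper bound follows from Lemma 2.5.

It remains to show that $\mathrm{Var}_s(Y)\ge c_B\alpha^4$. Let $y=\mathbb E_sY$. Split $Z=Z_{\rm in}+Z_{\rm out}$ into the contributions of $|x|\le1$ and $|x|>1$. One of the two is at least $\alpha/2$ at $\mu$.

Suppose first that $Z_{\rm in}(\mu)\ge\alpha/2$. On $[-1,1]$ we have $\varphi(x-s)\ge c_B\varphi(x-\mu)$, so $Z(s)\ge c_B\alpha$. For $t\le1$, the set $\{|Y-y|\le t\}$ has Lebesgue measure at most $C\sqrt t$. With $t=cZ(s)^2$, its probability under $q_s$ is at most $1/2$. Hence $\mathrm{Var}_s(Y)\ge t^2/2\ge c_B\alpha^4$.

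Suppose now that $Z_{\rm out}(\mu)\ge\alpha/2$. Lemma 2.4 with $p=4/3$ gives $z:=Z_{\rm out}(s)\ge c_B\alpha^{4/3}$. On $|x|>1$ we have $|Y'|\ge1/2$, so the set $\{|x|>1,\ |Y-y|\le z/8\}$ has Gaussian measure at most $z/2$. Since $Z(s)\le1$, the event $|Y-y|>z/8$ has probability at least $z/2$ under $q_s$. Hence $\mathrm{Var}_s(Y)\ge z^3/128\ge c_B\alpha^4$. □

**Theorem 3.2.** *Let $\mathcal I$ be the class of one-dimensional instances with $0\le\mu\le B$ that satisfy Assumption 2.1. Run (Gradient-Truncated EM) from $\lambda_0=B$.*

*(a) The step size $\eta=1/(C_BL)$ is stable on $\mathcal I$. On every instance in $\mathcal I$ it gives $|\lambda_t-\mu|\le\epsilon$ for all $t\ge C_B'L\alpha^{-4}\epsilon^{-2}$.*

*(b) Suppose $\eta$ is stable on all instances in $\mathcal I$ given by truncation sets. Then on one of these instances, $|\lambda_t-\mu|>\epsilon$ for all $t<cL\alpha^{-4}\epsilon^{-2}$.*

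*Proof.* (a) Take $c_B,C_B$ from Lemma 3.1. Stability follows from (2.1). Let $\delta_t=\lambda_t-\mu$. If $\lambda_t\in[\mu,B]$, then (3.1) gives
$$\tfrac12c_B\alpha^4\delta_t^3\le\tfrac12c_B\alpha^4\lambda_t(\lambda_t^2-\mu^2)\le f'(\lambda_t)\le\delta_t/\eta .$$
So the iterates decrease and stay in $[\mu,B]$. As long as they differ from $\mu$, they satisfy $\delta_{t+1}^{-2}\ge\delta_t^{-2}+\eta c_B\alpha^4$. This proves (a).

(b) A first instance forces the step size to be small. Take $\mu=1$ and $S=[-w,w]\cup\{|x|\ge a\}$, where each of the two parts has mass $\alpha$. For small $\alpha$ we have $w\le1$ and $a\ge\sqrt L\ge4$. Then $\psi_1\le1$ on the first part and $\psi_1\ge a/2$ on the second, so
$$f''(1)=\mathrm{Var}_1(\psi_1)\ge\tfrac14(a/2-1)^2\ge L/64 .$$
Thus $\eta\le128/L$, and in particular $2\eta\alpha\le1/2$.

A second instance makes small steps slow. Take $\mu=\epsilon$ and $S=[-2\alpha,2\alpha]$, which has mass at least $\alpha$. On $S$ we have $0\le\psi_\lambda\le\min\{2\alpha,4\alpha^2\lambda\}$. Hence $\mathrm{Cov}_s(\psi_\lambda,\psi_s)\le4\alpha^4\lambda s$, and
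$$0\le f'(\lambda)\le\min\{2\alpha,\ 2\alpha^4\lambda^3\}\qquad(\mu\le\lambda\le B).\tag{3.2}$$
Let $T$ be the first time at which $\lambda_T\le2\epsilon$. Each step before $T$ has length at most $1/2$, so the first iterate that is at most $1$ is at least $1/2$. From then until $T$, the inequality $(1-y)^{-2}\le1+6y$ on $[0,1/2]$ gives $\lambda_{t+1}^{-2}\le\lambda_t^{-2}+12\eta\alpha^4$. Therefore $(2\epsilon)^{-2}\le4+12\eta\alpha^4T$, which proves (b). □

By (3.1), the sign of $f'(\lambda)$ tells on which side of $\mu$ a point $\lambda>0$ lies. Bisection therefore finds $\mu$ with $O(\log(B/\epsilon))$ queries for every $\alpha$. A dependence on $\alpha$ that binds all algorithms must come from higher dimensions.

## 4 A Lower Bound for All Gradient Methods

We begin with a family of instances on which a query reveals no more than one matrix-vector product.

**Lemma 4.1.** *Let $0\prec K\preceq I$ with $\det K\ge\alpha$, and define*
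$$S_K(x)=2\alpha(\det K)^{-1/2}\exp\big(-\tfrac12x^T(K^{-1}-I)x\big).$$
*Then $S_K$ is a truncation function, and $Z(\mu)=2\alpha\exp(-\frac12\mu^T(I-K)\mu)$. The answer to a query at $\lambda$ is determined by $\alpha$, $\lambda$, $K\lambda$ and $K\mu$.*

*Proof.* We have $S_K\le2\sqrt\alpha\le1$, and $S_K\varphi$ is $2\alpha$ times the density of $\mathcal N(0,K)$. So $A(\lambda)=\log(2\alpha)+\frac12\lambda^TK\lambda$, which gives $Z$ and $\nabla A$. Also $q_\mu=\mathcal N(K\mu,K)$. With $Y\sim\mathcal N(\lambda^TK\mu,\lambda^TK\lambda)$, Gaussian integration by parts gives
$$G(\lambda)=\mathbb E\log\cosh Y,\qquad\nabla G(\lambda)=K\mu\,\mathbb E\tanh Y+K\lambda\,\mathbb E\,\mathrm{sech}^2Y .\qquad\square$$

For $N\ge m$, let $\mathcal W_m(N)$ be the law of $W=XX^T$, where $X$ is an $m\times N$ standard Gaussian matrix. We use the following classical facts. The first three are in [12, Section 3.2] and the last is in [5].

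- **(W1)** For a fixed unit vector $v$, we have $Wv=\chi^2v+\chi g$, where $\chi^2\sim\chi^2_N$ and $g$ is standard Gaussian on $v^\perp$. The Schur complement $W-Wvv^TW/(v^TWv)$ has law $\mathcal W_{m-1}(N-1)$ on $v^\perp$. These three objects are independent.
- **(W2)** For a fixed unit vector $v$, $1/(v^TW^{-1}v)\sim\chi^2_{N-m+1}$. If $W$ is split into blocks of sizes $1$ and $m-1$, then given $W_{22}$, the vector $W_{22}^{-1}W_{21}$ has law $\mathcal N(0,W_{22}^{-1})$.
- **(W3)** $\det W$ is distributed as a product of independent variables $\chi^2_N,\dots,\chi^2_{N-m+1}$.
- **(W4)** $\Pr(\|X\|>\sqrt N+\sqrt m+t)\le e^{-t^2/2}$.

**Lemma 4.2.** *There are absolute constants $0<c_1\le1/2$ and $C_1\ge1$ such that, for all $N\ge n\ge20$, there is a number $\vartheta=\vartheta(n,N)>0$ with the following properties. Let $W\sim\mathcal W_n(N)$, $y=W^{-1}e_1$ and $\Lambda=(\sqrt N+2\sqrt n)^2$.*

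*(a) With probability at least $0.95$,*
$$W\preceq\Lambda I,\qquad\log\det(W/\Lambda)\ge-C_1n^{3/2}N^{-1/2},\qquad\|y\|\le\vartheta .$$

*(b) If a randomized algorithm computes $\hat y$ from at most $n/2-1$ adaptive products $v\mapsto Wv$, then $\|\hat y-y\|\ge c_1\vartheta\,(n/N)^{n/2}$ with probability at least $0.9$.*

*Proof.* Let $s=N-n$. For $W'\sim\mathcal W_m(m+s)$ with $m\ge2$, block inversion and (W2) give
$$\|W'^{-1}e_1\|^2=\frac{1+\chi^2_{m-1}/\chi^2_{s+2}}{(\chi^2_{s+1})^2}$$
for chi-squared variables with the indicated degrees of freedom. The variables $\log(\chi^2_j/j)$, $j\ge1$, form a tight family. Hence there is an absolute constant $R$ such that, with probability at least $0.99$,
$$\frac{\theta(m)}R\le\|W'^{-1}e_1\|\le R\,\theta(m),\qquad\text{where }\ \theta(m)=\frac1{s+1}\sqrt{1+\frac m{s+1}}.\tag{4.1}$$
We set $\vartheta=R\,\theta(n)$.

(a) The first and third claims follow from (W4) and (4.1). For the second, let $w_i$ be the eigenvalues of $W/N$. Their sum has mean $n$ and variance $2n/N$. By (W3) and the inequality $\mathbb E\log\chi^2_j\ge\log j-2/j$,
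$$\mathbb E\sum_i\Psi(w_i)=-\mathbb E\log\det(W/N)\le\sum_{i=0}^{n-1}\Big(\log\frac N{N-i}+\frac2{N-i}\Big)\le\frac{3n^2}N .$$
By the inequalities of Markov and Chebyshev, with probability at least $0.98$,
$$-\log\det(W/N)=\sum_i\Psi(w_i)+n-\sum_iw_i\le300\,n^2/N+10\sqrt{2n/N}.$$
Finally, $n\log(\Lambda/N)\le4n^{3/2}N^{-1/2}$. Adding the last two bounds proves the second claim.

(b) Fix the random seed, and let the algorithm make one more product, at $\hat y$. After orthogonalizing and padding, we may assume that the products are taken at orthonormal vectors $v_1,\dots,v_k$, with $k=\lfloor n/2\rfloor$. Let $V_j$ be the span of the first $j$ of them, so that $\hat y\in V_k$.

Put $W_0=W$ and $\rho_0=e_1$. With $v=v_{j+1}$, define
$$W_{j+1}=W_j-\frac{W_jvv^TW_j}{v^TW_jv},\qquad\rho_{j+1}=\rho_j-\frac{v\cdot\rho_j}{v^TW_jv}\,W_jv .$$
By induction, $W_j$ vanishes on $V_j$, $\rho_j\perp V_j$ and $W_jy=\rho_j$. Both $\rho_j$ and $W-W_j$ are determined by the first $j$ answers. Given those answers, learning $Wv_{j+1}$ is therefore the same as learning $W_jv_{j+1}$. By (W1) and induction, the conditional law of $W_j$ given the first $j$ answers is $\mathcal W_{n-j}(N-j)$ on $V_j^\perp$.

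We next show that no choice of $v$ shrinks $\rho_j$ quickly. For a standard Gaussian $g\in\mathbb R^p$ with $p\ge5$, and $(w,\sigma)\ne0$,
$$\mathbb E\|w+\sigma g\|^{-2}\le\big(\|w\|^2+(p-4)\sigma^2\big)^{-1}.\tag{4.2}$$
To see this, scale to $\sigma=1$; the case $\sigma=0$ is trivial. Then $\|w+g\|^2\sim\chi^2_{p+2J}$, where $J$ is Poisson with mean $\|w\|^2/2$. So the left side equals $\iota=\mathbb E(p-2+2J)^{-1}$, and
$$\|w\|^2\iota=\mathbb E\frac{2J}{p-4+2J}\le1-(p-4)\iota .$$

Write $\rho_j=w+av$ with $w\perp v$. By (W1), $\rho_{j+1}=w-ag/\chi$, where $\chi^2\sim\chi^2_{N-j}$ and $g$ has dimension $n-j-1$. Apply (4.2), and then Jensen's inequality to the resulting concave function of $\chi^2$. This gives
$$\mathbb E\big[\|\rho_{j+1}\|^{-2}\mid\text{first $j$ answers}\big]\le\Big(\|w\|^2+\frac{n-j-5}{N-j}a^2\Big)^{-1}\le\frac{N-j}{n-j-5}\,\|\rho_j\|^{-2}.$$
For $j\le n/2$ we have $\frac{N-j}{n-j}\le\frac{2N}n-1\le(N/n)^2$ and $\frac{n-j}{n-j-5}\le1+\frac{20}n$. Hence $\mathbb E\|\rho_k\|^{-2}\le e^{10}(N/n)^n$. By Markov's inequality, $\|\rho_k\|\ge c\,(n/N)^{n/2}$ with probability at least $0.99$.

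The component of $y-\hat y$ in $V_k^\perp$ is $W_k^{-1}\rho_k$, with the inverse taken on $V_k^\perp$. By rotation invariance and (4.1), with conditional probability at least $0.99$ its norm is at least $\|\rho_k\|\,\theta(n-k)/R$. Since $\theta(n-k)\ge\theta(n)/\sqrt2$, part (b) follows. □

**Theorem 4.3.** *Let $d\ge2$, $0<r\le1$ and $\lambda_0=e_d$. Suppose a query algorithm makes at most $T$ queries. Suppose it returns $\hat\mu$ with $\|\hat\mu-\mu\|\le\epsilon r$, with probability at least $2/3$, for every truncation function and mean satisfying*
$$Z(\mu)\ge\alpha,\qquad1\le\|\mu\|\le2,\qquad\|\mu-\lambda_0\|\le r .$$
*Then $T\ge c\min\{d,Q_\epsilon\}$. If the algorithm is deterministic or has finitely many random seeds, the bound holds even when it is required to succeed only on truncation sets.*

*Proof.* The untruncated instances $\mu=e_d\pm re_1$ show that $T\ge1$. Put $n=2T+20\le22T$. If $n\ge d$ we are done, so assume $n<d$. Let
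$$N=\max\{n,\lceil C_1^2n^3/L^2\rceil\}.$$
With $W,y,\Lambda,\vartheta$ as in Lemma 4.2, define
$$K=\begin{pmatrix}W/\Lambda&0\\0&I_{d-n}\end{pmatrix},\qquad\mu=e_d+\frac r\vartheta\begin{pmatrix}y\\0\end{pmatrix}.$$
On the event of Lemma 4.2(a), we have $K\preceq I$, $\det K\ge\alpha$, $\|\mu-\lambda_0\|\le r$ and $1\le\|\mu\|\le2$. Also $Z(\mu)\ge2\alpha e^{-1/2}\ge\alpha$. So $(S_K,\mu)$ is an admissible instance.

The vector $K\mu=e_d+re_1/(\vartheta\Lambda)$ does not depend on $W$. By the formulas of Lemma 4.1, we can therefore simulate each query with one product by $W$. Off the event of Lemma 4.2(a) we use the same formulas and stop after $T$ queries.

Let $\hat y$ be $\vartheta/r$ times the first $n$ coordinates of $\hat\mu$. Then $\|\hat y-y\|\le\epsilon\vartheta$ with probability at least $0.95\cdot\frac23>0.6$. Comparing with Lemma 4.2(b) gives
$$\epsilon\ge c_1(n/N)^{n/2}\ge c_1\min\Big\{1,\frac L{2C_1n}\Big\}^{n}.$$
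Put $u=\log(1/\epsilon)$. For $\epsilon\le c_1^2$, the last display forces
$$2C_1n>L\qquad\text{and}\qquad n\log(2C_1n/L)\ge u/2 .$$
Either $n\ge u$, or $\log(2C_1n/L)\le C\log(2+u/L)$. In both cases $n\ge cu/\log(2+u/L)$. Together with $2C_1n>L$, this gives $T\ge cQ_\epsilon$.

For truncation sets we use the following form of Lyapunov's convexity theorem [8]. Given $0\le S\le1$ and finitely many integrable functions $h_i$ on $\mathbb R^d$, there is a measurable set $S'$ with $\int_{S'}h_i=\int Sh_i$ for all $i$.

On a fixed admissible instance $(S,\mu)$, an algorithm with finitely many seeds makes finitely many queries over all its runs. The answers and the number $Z(\mu)$ are determined by finitely many integrals against $S$. Hence some admissible instance $(S',\mu)$, with $S'$ a set, produces exactly the same runs. Success on all sets therefore implies success on all functions. □

## 5 Matching the Lower Bound

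Tuning a constant step size to the instance does not remove the power of $1/\alpha$ once $d\ge2$. Take $\mu=e_1$ and the strip $S=\{|x_2|\le2\alpha\}$ in the plane. By (2.1), $\nabla^2f(\mu)$ is diagonal, with one entry a positive absolute constant and the other at most $4\alpha^2$. For every stable step size, the linearized iteration has spectral radius at least $1-C\alpha^2$. The next lemma shows that there can be only a few such flat directions.

### 5.1 Convergence from a warm start

**Lemma 5.1.** *Suppose Assumption 2.1 holds and $\|\mu\|\ge\alpha$. Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H=\nabla^2f(\mu)$.*

*(a) On the ball $\|\lambda-\mu\|\le1$, the Hessian of $f$ has norm at most $CL$ and is $CL^{3/2}$-Lipschitz.*

*(b) $h_d\ge\alpha^C$.*

*(c) There is $\tau>0$ such that $\sum_{i=2}^{d-1}\Psi(h_i/\tau)\le CL$.*

*Proof.* (a) By polarization, it suffices to bound the $p$-th derivative along a unit vector $v$ by $CL^{p/2}$, for $p=2,3$. For $A$, this derivative is the $p$-th central moment of $v\cdot x$ under $q_\lambda$. Lemma 2.4 gives $Z(\lambda)\ge\alpha^2/e$, so Lemma 2.5(b) applies.

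For $G$, the derivative is at most $2\mathbb E_\mu[|v\cdot x|^p\,\mathrm{sech}^2(\lambda\cdot x)]$ in absolute value. Write $\lambda=\|\lambda\|\hat\lambda$ with $\hat\lambda$ a unit vector. Treating the cases $\|\lambda\|\le1$ and $\|\lambda\|>1$ separately, we get
$$|v\cdot x|\le1+|v\cdot(x-\lambda)|+|\hat\lambda\cdot(x-\lambda)|+|\lambda\cdot x| .$$
The function $|t|^p\,\mathrm{sech}^2t$ is bounded, so Lemma 2.5(b) for $q_\mu$ gives the claim.

(b) Write a unit vector as $v=a\hat\mu+bw$, where $\hat\mu=\mu/\|\mu\|$ and $w\perp\mu$ is a unit vector (omit the term $bw$ if $d=1$). Under $\mathcal N(\mu,I)$, the variables $s=\hat\mu\cdot x$ and $z=w\cdot x$ are independent with variance $1$, and $z$ is centered. By (2.1),
$$v^THv=\mathrm{Var}_\mu(Y),\qquad Y=(as+bz)\tanh(\|\mu\|s).$$
Put $\theta=\alpha^2/16$, $\delta=\alpha^2\theta/256$ and $t=\alpha\delta\theta/4$. We claim that for every $y$, the event $|Y-y|\le t$ has probability at most $\alpha/2$ under $\mathcal N(\mu,I)$.

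The event $|s|\le\alpha/8$ has probability at most $\alpha/8$. Outside it, $|\tanh(\|\mu\|s)|\ge\theta$, and there are two cases.

- If $|b|\ge\delta$, then given $s$, the variable $Y$ is Gaussian with standard deviation at least $\delta\theta$. This contributes at most $t/(\delta\theta)=\alpha/4$.
- If $|b|<\delta$, then $|a|\ge1/2$. Except with probability $\alpha/8$ we have $|z|\le8/\alpha$, and then $|Y-y|\le t$ implies $|as\tanh(\|\mu\|s)-y|\le t+8\delta/\alpha$. On each of the two half-lines $|s|>\alpha/8$, the function $as\tanh(\|\mu\|s)$ is monotone with slope at least $\theta/2$ in absolute value. This contributes at most $4(t+8\delta/\alpha)/\theta\le\alpha/4$.

The claim follows. Since $q_\mu\le\varphi(\cdot-\mu)/\alpha$, we obtain $\mathrm{Var}_\mu(Y)\ge t^2/2\ge\alpha^C$.

(c) Let $\tau=\mathbb E_\mu\tanh^2(\mu\cdot x)$. The estimates in (b) give $\tau\ge\frac78\theta^2$. Reweighting by $\tanh^2$ produces another truncated Gaussian:
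$$q'(x)=\frac{\tanh^2(\mu\cdot x)}\tau\,q_\mu(x)\le\frac{\varphi(x-\mu)}{\alpha\tau}.$$
Let $m'$ and $\Sigma'$ be its mean and covariance, and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma'$. Lemma 2.5(a) gives $\sum_i\Psi(\sigma_i)\le CL$. With $m=\mathbb E_\mu[x\tanh(\mu\cdot x)]$, identity (2.1) reads
$$H/\tau=\Sigma'+m'm'^T-mm^T/\tau .$$
By interlacing, $\sigma_{i+1}\le h_i/\tau\le\sigma_{i-1}$ for $2\le i\le d-1$. Hence $\Psi(h_i/\tau)\le\Psi(\sigma_{i+1})+\Psi(\sigma_{i-1})$, and summing proves (c). □

The next lemma is a version of Kaporin's superlinear bound [10] that tolerates perturbations of the eigenvalues.

**Lemma 5.2.** *Let $D\ge1$, let $k\ge4D$ be an integer, and put $\omega=\sqrt{D/k}$. Suppose finitely many numbers $t_i>0$ satisfy $\sum_i\Psi(t_i)\le D$, and let $|s_i-t_i|\le\omega t_i$. Then there is a set $J$ of at most $k$ indices such that*
$$\prod_{j\in J}|1-s_i/s_j|\le e^D(32\omega)^k\qquad\text{for every }i .$$

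*Proof.* If there are at most $k$ indices, take them all. Otherwise let $J$ consist of the $k$ indices with the largest $\Psi_j=\Psi(t_j)$. Only $i\notin J$ needs attention.

We use the inequality $\Psi(t)\ge(t-1)^2/(2\max\{1,t\})$. Since $\Psi_i\le\omega^2\le1/4$, we have $t_i\le2$ and $|t_i-1|\le2\omega$. Thus $|s_i-1|\le4\omega$. Using $s_j\ge t_j/2$ and $1/t_j=e^{1-t_j}e^{\Psi_j}$, we get
$$|1-s_i/s_j|\le2\big(|t_j-1|+\omega t_j+4\omega\big)e^{1-t_j}e^{\Psi_j}\le\big(8\sqrt{\Psi_j}+24\omega\big)e^{\Psi_j}.$$
The average of $\sqrt{\Psi_j}$ over $J$ is at most $\omega$. The AM–GM inequality finishes the proof. □

We will apply this with $D=CL$. For every absolute constant $C'$ there is an absolute constant $C_2$ such that, for all $u\ge0$,
$$k\ge C_2Q(u)\quad\Longrightarrow\quad k\ge4D\ \text{ and }\ e^D(32\omega)^k\le\alpha^{C'}e^{-u}.\tag{5.1}$$
Indeed, $Q(u)/L\ge c\sqrt{2+u/L}$. So for large $C_2$ we have $(32\omega)^{-2}\ge\sqrt{2+u/L}$, and then
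$$k\log\frac1{32\omega}\ge\frac k4\log(2+u/L)\ge\frac{C_2}4(L\log2+u).$$

Finite differences turn such a polynomial into an approximate Newton step.

**Lemma 5.3.** *Let $\Gamma\ge1$, $k$ and $\gamma>0$ be known. Let $g=\nabla F(\lambda)$ and $H=\nabla^2F(\lambda)$, where $\|H\|\le\Gamma$ and $\nabla^2F$ is $\Gamma$-Lipschitz within distance $1/\Gamma$ of $\lambda$. Suppose some polynomial $p$ of degree at most $k$ has $p(0)=1$, has all its roots in $[1/\Gamma,\infty)$, and satisfies $|p|\le\gamma$ on the spectrum of $H$. Then, without knowing $p$, one can use $k+1$ evaluations of $\nabla F$ to find $z$ with $\|Hz-g\|\le3\gamma\|g\|$.*

*Proof.* Put $P=(1+\Gamma)^k$, $w_0=g$ and $w_{j+1}=(\nabla F(\lambda+hw_j)-g)/h$. For small $h>0$ we have $\|w_{j+1}-Hw_j\|\le\Gamma h\|w_j\|^2/2$. So we can choose $h$, in terms of $\Gamma,k,\gamma$ and $\|g\|$, such that
$$\|w_j-H^jg\|\le\gamma\|g\|/P\quad\text{and}\quad\|w_j-Hw_{j-1}\|\le\gamma\|g\|/P\qquad(1\le j\le k).$$
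Minimize $\|g-\sum_{j=1}^ka_jw_j\|$ subject to $\sum_j|a_j|\le P$. The coefficients of $1-p$ are feasible, so the minimum is at most $2\gamma\|g\|$. Return $z=\sum_ja_jw_{j-1}$. □

**Theorem 5.4.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 2.1 holds, $\|\mu\|\ge\alpha$ and $\|\lambda_0-\mu\|\le r\le\alpha^{C_0}$. Given $\lambda_0,r,\alpha,\epsilon$, a deterministic algorithm finds $\hat\mu$ with $\|\hat\mu-\mu\|\le\epsilon r$ using at most $CQ_\epsilon$ evaluations of $\nabla f$.*

*Proof.* By Lemma 5.1, we can fix $\Gamma=\alpha^{-C}\ge2$ that bounds both constants in part (a) and satisfies $h_d\ge2/\Gamma$. Let $D=CL\ge1$ be the bound in part (c).

*One round.* Suppose $\|\lambda-\mu\|\le\rho\le\alpha^{C_0}$ and $\rho^{3/2}\le\rho'<\rho$. We reach error $\rho'$ with $O(Q(\log(\rho/\rho')))$ gradients. Put
$$\gamma=\frac{\rho'}{6\Gamma^2\rho},\qquad k=\big\lceil C_2Q(\log(\rho/\rho'))\big\rceil ,$$
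where $C_2$ is chosen by (5.1) so that $\Gamma^2e^D(32\omega)^k\le\gamma$. We have $k\le C\log(1/\rho)$. So if $C_0\ge2$ is large enough, then $\Gamma^2\sqrt\rho\le1$ and $\Gamma^2\rho\sqrt k\le1$.

By Weyl's inequality, the eigenvalues $h_i'$ of $H'=\nabla^2f(\lambda)$ satisfy $|h_i'-h_i|\le\Gamma\rho\le\omega h_i$. In particular, they lie in $[1/\Gamma,\Gamma]$. Apply Lemma 5.2 to $t_i=h_i/\tau$ and $s_i=h_i'/\tau$ for $2\le i\le d-1$, and set
$$p(s)=(1-s/h_1')(1-s/h_d')\prod_{j\in J}(1-s/h_j').$$
On the spectrum of $H'$ we have $|p|\le\Gamma^2e^D(32\omega)^k\le\gamma$. With $k+3$ gradients, Lemma 5.3 gives $z$ such that $\|H'z-\nabla f(\lambda)\|\le3\gamma\Gamma\rho$. Since $\nabla f(\mu)=0$, we also have $\|H'(\lambda-\mu)-\nabla f(\lambda)\|\le\Gamma\rho^2/2$. Therefore
$$\|\lambda-z-\mu\|\le\tfrac12\Gamma^2\rho^2+3\gamma\Gamma^2\rho\le\rho' .$$

*All rounds.* Take $\rho_0=r$ and $\rho_{j+1}=\max\{\rho_j^{3/2},\epsilon r\}$, stopping at $\epsilon r$. Let $u_j=\log(\rho_j/\rho_{j+1})$ and $u=\log(1/\epsilon)$. Since $Q$ is increasing, the last round costs $O(Q(u))$.

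In the earlier rounds, $u_j$ grows by a factor $3/2$ each time and lies in $[L,u]$. In that range $\log(2+u/L)\le2\sqrt{u/u_j}\,\log(2+u_j/L)$, so $Q(u_j)\le C\sqrt{u_j/u}\;Q(u)$. Summing this geometric series gives $O(Q(u))$. □

The instances of Theorem 4.3 with $r\le\alpha^{C_0}$ satisfy the hypotheses of Theorem 5.4. So the two bounds match whenever $d\ge Q_\epsilon$.

### 5.2 Solving the Truncated EM equation

An iteration of (Truncated EM) solves $\nabla A(\lambda)=m$ for a known vector $m$. This problem is convex, which lets us dispense with the warm start. We follow a path of regularized problems, as Marteau-Ferey, Bach and Rudi [11] do for generalized self-concordant losses.

**Theorem 5.5.** *Suppose $m=\nabla A(\lambda^*)$ and $Z(\lambda^*)\ge\alpha$. Given $m,\alpha,\epsilon$, a deterministic algorithm finds a point within $\epsilon$ of $\lambda^*$ using at most $C(L^3+Q_\epsilon)$ evaluations of $\nabla A$.*

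*Proof.* Lemma 2.5(a) gives $\|m-\lambda^*\|\le R:=\sqrt{2L}$. Let $\mathcal B$ be the ball of radius $R+2$ around $m$. By Lemma 2.4, $Z\ge\alpha^C$ on $\mathcal B$. By Lemma 2.5, at every point of $\mathcal B$ the eigenvalues $\sigma_i$ of $H=\nabla^2A$ satisfy $\sum_i\Psi(\sigma_i)\le CL$. Moreover, for some $\Gamma=\alpha^{-C}$, they lie in $[1/\Gamma,\Gamma]$, and $H$ is $\Gamma$-Lipschitz on $\mathcal B$.

*Stability of the Hessian.* Let $\lambda\in\mathcal B$ and $y=x-\mathbb E_\lambda x$. For unit vectors $v,z$ and any $M_0>0$,
$$|D^3A(\lambda)[v,z,z]|\le\mathbb E_\lambda\big[|v\cdot y|(z\cdot y)^2\big]\le M_0\,z^THz+CL^{3/2}\Pr\nolimits_\lambda(|v\cdot y|>M_0)^{1/2}.$$
Take $M_0=C\sqrt L$ with $C$ large. By Lemma 2.5, the last term is then at most $1/\Gamma\le z^THz$. With $M=2(M_0+1)$, we conclude that $|D^3A[v,z,z]|\le\frac M2\|v\|\,z^THz$ for all $v$ and $z$.

Suppose $\|z\|\le1/M$ and the segment from $\lambda$ to $\lambda-z$ lies in $\mathcal B$. Then $z^THz$ grows by at most a factor $e^{1/2}$ along the segment. Taylor's formula gives
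$$\|\nabla A(\lambda-z)-\nabla A(\lambda)+Hz\|\le\tfrac M2\,z^THz,\qquad H=\nabla^2A(\lambda).\tag{5.2}$$

*Following the path.* For $t\ge0$ let $F_t(\lambda)=A(\lambda)-m\cdot\lambda+\frac t2\|\lambda-m\|^2$. Since $\lambda^*$ minimizes $F_0$, the minimizer of $F_t$ is within $R$ of $m$. For $t>0$, call $\lambda$ *$t$-good* if $\|\nabla F_t(\lambda)\|\le t/(4M)$. By strong convexity, a $t$-good point is within $R+1$ of $m$. Lemma 2.5(a) gives $\|\nabla A(m)-m\|\le C\sqrt L$, so $m$ is $t_0$-good for $t_0=CL$.

Let $\lambda$ be $t$-good with $t\le t_0$, and put $g=\nabla F_t(\lambda)$. Adding $t$ to all eigenvalues only decreases the products in Lemma 5.2. So Lemmas 5.2 and 5.3, with $\Gamma$ enlarged, use $O(L)$ gradients to find $z$ with $\|(H+tI)z-g\|\le\|g\|/8$. Then
$$\|z\|\le\frac{9\|g\|}{8t}\le\frac1M,\qquad z^THz\le\frac{81\|g\|^2}{64t}.$$
By (5.2),
$$\|\nabla F_t(\lambda-z)\|\le\Big(\frac18+\frac{81}{512}\Big)\|g\|\le\frac t{12M}.$$
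In particular, $\lambda-z$ is within $R+1$ of $m$. Put $\beta=1/(12M(R+1))$ and $t'=(1-\beta)t$. Then
$$\|\nabla F_{t'}(\lambda-z)\|\le\frac t{12M}+\beta t(R+1)=\frac t{6M}\le\frac{t'}{4M},$$
so $\lambda-z$ is $t'$-good.

*Finishing.* A $t$-good point satisfies $\|\lambda-\lambda^*\|\le\Gamma\|\nabla F_0(\lambda)\|\le\Gamma t(R+2)$. Since $\beta\ge c/L$, this falls below any prescribed constant power of $\alpha$ after $O(L^2)$ rounds, which use $O(L^3)$ gradients. At $\lambda^*$, the function $F_0$ satisfies all three conclusions of Lemma 5.1, with $\tau=1$. The proof of Theorem 5.4 used only these conclusions and the vanishing of the gradient. It therefore reaches error $\epsilon$ with $O(Q_\epsilon)$ further gradients. □

This proof does not use that $S$ is even. It therefore also recovers the mean parameter of a single truncated Gaussian with identity covariance from its population mean.

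## 6 Conclusion

With a stable constant step size and a fixed bound on the mean, Gradient-Truncated EM pays exactly $\alpha^{-4}\log(1/\alpha)$ for truncation in one dimension. Near the true mean, other gradient methods can replace the power of $1/\alpha$ by a logarithm in every dimension. In high dimension, no query algorithm improves on $Q_\epsilon$ by more than a constant factor.

These results count exact population gradients. They do not bound the number of samples or the numerical precision needed to approximate one. For mixtures with $d\ge2$, our upper bound requires a warm start. For the Truncated EM equation without a warm start, we do not know whether the term $\log^3(1/\alpha)$ can be lowered to $\log(1/\alpha)$.
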